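\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\forkjoin}{fork{\text -}join}
\newcommand{\yo}{\gamma^{out}}
\newcommand{\yi}{\gamma^{in}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\Types}{\mathcal{T}}

\title{Scheduling Fork-Join Task Graphs to Related Processors: A Short Proof of the EPAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Fork-Join EPAS}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Wang and Sinnen gave an efficient parameterised approximation scheme (EPAS) for scheduling fork-join task graphs with communication delays to uniformly related processors. Its parameter is the ratio $\rho$ of the largest to the smallest speed. We give a short, elementary and self-contained proof of their theorem. For $N$ tasks and at most $N$ processors, our algorithm finds a $(1+\epsilon)$-approximate schedule in
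$2^{\mO(\epsilon^{-4}\log(1/\epsilon)+\epsilon^{-3}\log(1/\epsilon)\log\rho)}\log^2N+\mO(N\log N)$
arithmetic operations, which is slightly better than the original bound. The tasks are sorted into families within which the costs divide one another. One kind of constraint then covers big and small tasks at all speeds, and the resulting integer program is solved by breadth-first search.
\end{abstract}

\section{Introduction}

A parallel computation can be described by a task graph, whose nodes are pieces of work and whose edges are transfers of data. A scheduler has to balance two effects: using more processors shares out the work, but data that moves between processors arrives late. When the processors differ in speed, it also matters which of them receives which work. These effects are already present in the fork-join graph, where one task hands out independent branches and another collects their results. Minimising the schedule length for such graphs is strongly NP-hard.

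Wang and Sinnen \cite[Theorem 1]{WS} showed that the problem has an EPAS on uniformly related processors, parameterised by $\rho=s_{max}/s_{min}$. Their proof has three layers. It imports six simplification steps and their error analysis from the scheme for identical processors \cite{JSW}, including placeholders for small tasks, bundles of placeholders, and restricted gap lengths. It then sets up an integer linear program (ILP) with five kinds of constraints, which translate costs into execution times at each speed and account for big tasks that become small on fast processors. Finally, it calls an ILP solver based on discrepancy theory \cite{JR}.

This paper proves the theorem from first principles. We round so that the tasks fall into $\mO(\epsilon^{-3})$ families, each with common communication costs and with processing costs that differ by powers of two. A processor offers only slots that are big for its own speed. Because of divisibility, whether a family fits into its slots is decided exactly by comparing volumes. This simplifies each layer.
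\begin{itemize}
\item Beyond the rounding of the input, a single replacement step loses accuracy. Start times and gaps are never rounded.
\item The ILP has two kinds of constraints. It does not allocate tasks to speeds, and has no separate constraints for small tasks.
\item A pigeonhole argument and a graph search take the place of the solver.
\end{itemize}

Section \ref{sec:problem} fixes the model and compares the two bounds. Section \ref{sec:related} credits the techniques that we use, and section \ref{sec:epas} contains the proof.

\section{Problem Definition}\label{sec:problem}

We use the model of \cite{WS}. The number of processors is part of the input.

\subsection{Task Graph}

The set $J$ of $N$ tasks consists of a source, a sink and the branch tasks. Task $j$ has processing cost $p_j\ge0$, called simply its \emph{cost}. A branch task also has communication costs $\yi_j\ge0$ from the source and $\yo_j\ge0$ to the sink.

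\subsection{System Model}

Processor $m\in M$ has speed $s_m>0$ and needs time $p_j/s_m$ for task $j$. We write $S$ for the set of speeds. The source and the sink run on processors $m_{src}$ and $m_{sink}$, which may coincide. A task on $m_{src}$ does not pay its incoming communication, and a task on $m_{sink}$ does not pay its outgoing communication.

Only the $N$ fastest processors are ever needed, so we assume $|M|\le N$. A longer list can be cut down in $\mO(|M|)$ time. Running times count arithmetic operations, including comparisons and rounding to an integer, and table accesses. Logarithms are binary.

\subsection{Schedule}

A schedule specifies $m_{src}$, $m_{sink}$ and a sequence of branch tasks for every processor, with each branch task appearing once. Tasks run without interruption and start as early as their order and their incoming data allow. The \emph{span} of a sequence $j_1,\dots,j_t$ on processor $m$ is
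\begin{equation}\label{eq:span}
\max_{1\le u\le v\le t}\Big(\yi_{j_u}+\frac{p_{j_u}+\dots+p_{j_v}}{s_m}+\yo_{j_v}\Big),
\end{equation}
where unpaid communication costs are read as $0$. The empty sequence has span $0$. Each task ends a run of consecutive tasks whose first member started on arrival of its data, so the schedule length is
\[
p_{src}/s_{m_{src}}+(\text{largest span})+p_{sink}/s_{m_{sink}}.
\]
Its minimum is $OPT$. The length cannot grow when processing or communication costs are lowered, or when speeds are raised.

\subsection{Source and Sink Allocation}

Processors of equal speed are interchangeable. Up to symmetry, an \emph{allocation} $(m_{src},m_{sink})$ is therefore given by two speeds and by whether the two processors coincide. As in \cite{WS}, we try all allocations, of which there are at most $2|S|^2$.

Table \ref{tab:summary} states both results. In the bound of \cite{WS}, $\log\rho$ has to be read as $\max(1,\log\rho)$, since otherwise the time for $\rho=1$ would not depend on $\epsilon$. Its guarantee is meaningful for $0<\epsilon<\sqrt2-1$. Throughout this range, the second row implies the first.

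\begin{table}[ht]
\centering
\caption{Summary of results. The running time is $2^{\mO(E)}\log^2N+\mO(N\log N)$.}\label{tab:summary}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
Result & Guarantee & Exponent $E$\\ \hline\hline
Wang and Sinnen \cite{WS} & $\frac{1+6\epsilon}{1-2\epsilon-\epsilon^2}$ & $\epsilon^{-4}\log^2\frac1\epsilon\,\log\rho$\\ \hline
Theorem \ref{thm:epas} & $1+\epsilon$ & $\epsilon^{-4}\log\frac1\epsilon+\epsilon^{-3}\log\frac1\epsilon\,\log\rho$\\ \hline
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

The closest works are \cite{WS} and its predecessor by Jansen, Sinnen and Wang \cite{JSW}. We keep their overall plan of rounding, a configuration ILP, and a binary search in the manner of Hochbaum and Shmoys \cite{HS}. Rounding release and delivery times, and pooling the small jobs that agree in both, goes back to work of Hall and Shmoys \cite{HallS} and Mastrolilli \cite{Mas}.

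For independent tasks without communication, Berndt, Deppert, Jansen and Rohwedder \cite{BDJR} use the rounding grid that we use, together with ILP variables that merge two jobs into one. Our variables that halve a slot are a form of this idea. On related processors, the grid appears in \cite{BBJMS}, and Jansen \cite{Jan} has recently used merge variables in a scheme for $Q||C_{max}$ that needs no bound on $\rho$.

Lemma \ref{lem:pack} is the familiar packing of divisible sizes, see Coffman, Garey and Johnson \cite{CGJ}. Lemma \ref{lem:support} applies the pigeonhole argument of Eisenbrand and Shmonin \cite{ES} to one speed at a time. The search near repeatedly halved right-hand sides in lemma \ref{lem:search} follows Jansen and Rohwedder \cite{JR}, and Rohwedder and W\k{e}grzycki \cite{RW} also combine halving with a support bound. Our contribution is to combine these ideas into a short proof for fork-join graphs. None of the cited results is assumed below.

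\section{Efficient Parameterised Approximation Scheme}\label{sec:epas}

Let $0<\epsilon\le1/2$, and let $k$ be the least power of two with $k\ge20/\epsilon$, so that $k\ge64$. If all costs are zero, using one processor is optimal. Otherwise we choose the units of work and time so that $p_{max}=s_{max}=1$. Then $1\le OPT\le N$, where the upper bound comes from running everything on a fastest processor. Let
\[
G=\{a2^e \mid a\in\{k,\dots,2k-1\},\ e\in\mathbb Z\}.
\]
This set contains $1$, and consecutive elements have ratio at most $1+1/k$. We round twice.

\begin{itemize}
\item Once and for all, raise every cost to at least $1/(k\rho N)$, and then round costs up and speeds down to $G$. The raising adds at most $1/k$ to any schedule length, so the new optimum $OPT'$ satisfies
\begin{equation}\label{eq:round}
OPT'\le(1+1/k)^3\,OPT.
\end{equation}
We still have $p_{max}=s_{max}=1$ and $1\le OPT'\le N$. All speeds are at least $1/(2\rho)$, and now $|S|=\mO(k\log2\rho)$.
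\item For a target length $T\ge1$, round every communication cost up to one of the $k+2$ values $0,T/k,2T/k,\dots,T,\infty$. A schedule of length at most $T$ pays no communication cost above $T$. By \eqref{eq:span}, its length grows by at most $2T/k$.
\end{itemize}
Undoing either step can only shorten a schedule. Until section \ref{sec:main}, we fix $T$ and an allocation, and work with the rounded values. Put $T'=(1+6/k)T\le2T$.

\subsection{Slots and Configurations}

A \emph{type} $\tau$ consists of a cost $p_\tau=a2^e\in G$ and two rounded communication costs $\yi,\yo$. Its \emph{family} is $(a,\yi,\yo)$. There are $k(k+2)^2\le2k^3$ families. Within a family, every cost divides every larger cost.

A \emph{slot} is an artificial branch task of some type. A slot, or its type, is \emph{admissible} on a processor if its execution time there lies in $[T/k^4,\,2T]$. A \emph{configuration} for a processor is a sequence of admissible slots whose span on it is at most
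\[
T'-p_{src}/s_{m_{src}}-p_{sink}/s_{m_{sink}}.
\]
A collection of slots \emph{covers} a set of tasks if, for every family and every $p>0$, the slots of that family with cost at least $p$ have at least as much total cost as the tasks of that family with cost at least $p$.

The next two lemmas pass from schedules to covers and back.

\begin{lemma}\label{lem:slots}
Suppose that, before the communication costs were rounded, some schedule with the fixed allocation had length at most $T$. Then the processors can be given configurations whose slots together cover the branch tasks.
\end{lemma}

\begin{proof}
After the rounding, the schedule has length at most $T+2T/k$. Consider the sequence on one processor, of speed $s$. For each family, let $q$ be its least admissible cost, so that $q/s<2T/k^4$. Turn each task of the family with cost at least $q$ into a slot of its own type. This slot is admissible, as the task takes time at most $T$. Go through the other tasks of the family in order, keeping the running total $w$ of their costs. Each raises $\lceil w/q\rceil$ by one or by zero. In the first case replace it by a slot of the family with cost $q$, and in the second case delete it.

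The slots cover the tasks of this processor: for $p>q$ the two totals in the definition are equal, and for $p\le q$ all slots count, and their total cost is at least that of all tasks of the family. Adding these inequalities over the processors gives a cover of all branch tasks.

It remains to bound the span. If the running total of a family goes from $w$ to $w'$ over a stretch of the old sequence, the slots replacing these tasks have total cost
\[
q\big(\lceil w'/q\rceil-\lceil w/q\rceil\big)<w'-w+q.
\]
Over all families, the execution time of any stretch therefore grows by less than $2k^3\cdot2T/k^4=4T/k$. Every slot has the communication costs of the task whose place it took. By \eqref{eq:span}, the span grows by at most $4T/k$, so the new sequence is a configuration. \qed
\end{proof}

\begin{lemma}\label{lem:pack}
If the processors have configurations whose slots together cover the branch tasks, then there is a schedule of length at most $T'$.
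\end{lemma}

\begin{proof}
Fix a family. Lay its slots end to end on $[0,\infty)$ as intervals whose lengths are their costs, in non-increasing order. Do the same with its tasks, again starting from $0$. By divisibility, a task of cost $p$ occupies $[ip,(i+1)p)$ for some integer $i$. By the covering condition, this interval lies in the part taken up by slots of cost at least $p$. The endpoints of these slots are multiples of $p$, so the task lies inside a single slot.

Now replace every slot of every configuration by the tasks inside it. They have the communication costs of the slot and no greater total cost, so by \eqref{eq:span} no span grows. \qed
\end{proof}

\subsection{The Integer Program}

Divide the processors into \emph{groups}. Each member of $\{m_{src},m_{sink}\}$ is a group on its own, and the other processors are grouped by speed. The processors in a group $g$ have the same set $\boldsymbol C_g$ of configurations. Let $C_\tau$ be the number of slots of type $\tau$ in configuration $C$.

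Let $\Types$ be the set of types with cost in $[T/(2\rho k^4),\,2T]$. It contains all admissible types, and no task has a cost above this range. For $\tau\in\Types$, let $N_\tau$ be the number of branch tasks of type $\tau$, with the following addition. If the tasks of a family that fall below the range have total cost $V$, we count them as $\lceil V/p_{\tau_0}\rceil$ tasks of the family's cheapest type $\tau_0\in\Types$.

This does not change which collections of admissible slots are covers. The conditions for $p>p_{\tau_0}$ are unaffected. Those for $p\le p_{\tau_0}$ together say that the family's total slot cost is at least its total task cost, and in this inequality every term except $V$ is a multiple of $p_{\tau_0}$.

The ILP has non-negative integer variables $x_{g,C}$, the number of processors in $g$ that use $C$, and $z_\tau$, the number of spare slots of type $\tau$. A spare slot is cut in half and passed down to the next type of its family. Writing $2\tau$ for the type $\tau$ with its cost doubled, and setting $z_{2\tau}=0$ if $2\tau\notin\Types$, the constraints are
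\begin{align}
\sum_{C\in\boldsymbol C_g}x_{g,C}&=|g| &&\text{for every group }g,\label{eq:groups}\\
\sum_g\sum_{C\in\boldsymbol C_g}C_\tau\,x_{g,C}+2z_{2\tau}-z_\tau&=N_\tau &&\text{for every }\tau\in\Types.\label{eq:types}
\end{align}

\begin{lemma}\label{lem:ilp}
A choice $x$ of one configuration per processor extends to a solution of the ILP if and only if its slots cover the branch tasks. In any solution, all variables are at most $4\rho k^4N$.
\end{lemma}

\begin{proof}
Given $x$, equations \eqref{eq:types} determine integers $z_\tau$, from the largest cost downwards. Multiply each equation by the cost of its type, and add over $\tau,2\tau,4\tau,\dots$ within $\Types$. The sum telescopes to
\[
p_\tau z_\tau=(\text{total cost of slots of these types})-(\text{total cost of tasks of these types}).
\]
Hence $z\ge0$ is exactly the covering condition. All slots together cost at most $2TN$, so $z_\tau\le2TN/p_\tau\le4\rho k^4N$. Also $x_{g,C}\le N$. \qed
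\end{proof}

To bound the size of the ILP, note that an interval whose endpoints have ratio $2k^4$ contains at most $\log(2k^4)+1\le k$ numbers $a2^e$ for each $a$. So at most $2k^4$ types are admissible for a given group, and a given type is admissible for at most $k^2+2$ groups. Since $T'\le2T$, a configuration has at most $2k^4$ slots. None of these bounds depends on $\rho$. We list $\boldsymbol C_g$ by evaluating \eqref{eq:span} on at most $(2k^4+1)^{2k^4}$ sequences. The numbers $d$ of constraints and $n$ of variables satisfy
\begin{equation}\label{eq:size}
d=\mO(k^3\log(k\rho)),\qquad n\le d\cdot2^{\mO(k^4\log k)}.
\end{equation}

\subsection{Solving the Integer Program}

Call a non-negative integer solution $y$ of $Ay=b$ \emph{$R$-light} if $\sum_{i:\,y_i>0}|A_{ri}|\le R$ for every row $r$.

\begin{lemma}\label{lem:support}
If the ILP has a solution, then it has a $k^{13}$-light solution.
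\end{lemma}

\begin{proof}
Take a solution with the fewest non-zero variables. Suppose that some group $g$ uses at least $k^6$ different configurations, and pick $k^6$ of them. For each of their $2^{k^6}$ subsets, record its size and its total number of slots of each admissible type. The number of possible records is at most
\[
(2k^{10}+1)^{2k^4+1}\le2^{33k^4\log k}<2^{k^6}.
\]
So two different subsets $X,Y$ have the same record. After removing their common members, they are disjoint and non-empty, and still have equal records. Let $t=\min_{C\in X}x_{g,C}$. Subtract $t$ from $x_{g,C}$ for $C\in X$, and add $t$ for $C\in Y$. This gives a solution with fewer non-zero variables, a contradiction.

Each group therefore uses fewer than $k^6$ configurations. The sum to be bounded is less than $k^6$ in a row \eqref{eq:groups}, and at most $(k^2+2)\cdot k^6\cdot2k^4+3\le k^{13}$ in a row \eqref{eq:types}. \qed
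\end{proof}

\begin{lemma}\label{lem:search}
Given $A\in\mathbb Z^{d\times n}$, $b\in\mathbb Z^d$ and integers $R,L\ge1$, in $\mO(Lnd\,(4R+1)^d)$ time we can either find a non-negative integer solution of $Ay=b$, or conclude that there is no $R$-light solution with all entries below $2^L$.
\end{lemma}

\begin{proof}
Form a directed graph on the pairs $(\ell,v)\in\{0,\dots,L\}\times\mathbb Z^d$ with $\|v-b/2^\ell\|_\infty\le2R$. Its arcs, present whenever both ends are vertices, are
\[
(\ell,v)\to(\ell-1,2v)\qquad\text{and}\qquad(\ell,v)\to(\ell,v+A_i)\ \text{ for each column }A_i.
\]
There are at most $(L+1)(4R+1)^d$ vertices, each with at most $n+1$ outgoing arcs. Breadth-first search finds a path from $(L,0)$ to $(0,b)$, if there is one, in the stated time. Follow such a path starting with $y=0$, doubling $y$ on arcs of the first kind and adding one to $y_i$ on arcs of the second. This maintains $Ay=v$, and so ends in a solution.

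Conversely, let $y^*$ be an $R$-light solution with entries below $2^L$. Build it from its binary digits, starting with $y=0$ at level $L$. For $\ell=L-1,\dots,0$, double $y$ and then add ones until $y=\lfloor y^*/2^\ell\rfloor$. Throughout level $\ell$, the entries of $y^*/2^\ell-y$ lie in $[0,2)$, and they vanish wherever $y^*$ does. Thus $\|b/2^\ell-Ay\|_\infty\le2R$, and the pairs $(\ell,Ay)$ form a walk in the graph from $(L,0)$ to $(0,b)$. \qed
\end{proof}

\subsection{EPAS for $Q|\forkjoin,c_{ij}|C_{max}$}\label{sec:main}

\begin{theorem}\label{thm:epas}
Let $0<\epsilon\le1/2$. Given a fork-join graph with $N$ tasks, and at most $N$ uniformly related processors with speed ratio $\rho$, a schedule of length at most $(1+\epsilon)\,OPT$ can be found in
\[
2^{\mO(\epsilon^{-4}\log(1/\epsilon)\,+\,\epsilon^{-3}\log(1/\epsilon)\log\rho)}\log^2N+\mO(N\log N)
\]
arithmetic operations.
\end{theorem}

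\begin{proof}
To \emph{test} a value $T$, apply lemma \ref{lem:search} to the ILP of every allocation, with $R=k^{13}$ and the least $L$ such that $2^L>4\rho k^4N$. If $OPT'\le T$, the test finds a solution, by lemmas \ref{lem:slots}, \ref{lem:ilp} and \ref{lem:support}. Any solution gives a schedule of length at most $(1+6/k)T$, by lemmas \ref{lem:ilp} and \ref{lem:pack}.

Start with $[T_0,T_1]=[1,N]$ and the schedule that uses only a fastest processor. Test the midpoint, and let it replace $T_1$ if a solution is found and $T_0$ otherwise. At all times $T_0\le OPT'$, and we can produce a schedule of length at most $(1+6/k)T_1$. After $\lceil\log(kN)\rceil$ tests, $T_1\le T_0+1/k\le(1+1/k)\,OPT'$. By \eqref{eq:round}, the schedule has length at most
\[
(1+6/k)(1+1/k)^4\,OPT\le e^{10/k}\,OPT\le e^{\epsilon/2}\,OPT\le(1+\epsilon)\,OPT.
\]

For the running time, let $f$ stand for any quantity bounded by $2^{\mO(k^4\log k+k^3\log k\log\rho)}$. The first rounding is done by sorting the costs and speeds and merging them with the $\mO(k\log(k\rho N))$ relevant elements of $G$. A test computes the numbers $N_\tau$ in $\mO(N)+f$ time, once for all allocations. By \eqref{eq:size}, and since $L=\mO(\log(k\rho N))$, it builds and searches its at most $2|S|^2$ programs in $f\log N$ time. As $N\log k\le N\log N+k\log k$, all tests together take $f\log^2N+\mO(N\log N)$ time.

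Only the last solution found is turned into a schedule. Number the processors so that those with the same group and configuration are consecutive. In $f$ time, list the slots of each type as triples $(g,C,\text{position})$, each standing for $x_{g,C}$ slots. The packing in lemma \ref{lem:pack} uses an initial segment of each family's slots and puts a task into each of them, so it visits at most $N$ slots. Including the sorting of tasks by family and cost beforehand, and by processor and position afterwards, this takes $f+\mO(N\log N)$ time. Since $k<40/\epsilon$, the bound follows. \qed
\end{proof}

\section{Conclusion}

We have given an elementary proof of the EPAS of Wang and Sinnen, with a slightly smaller exponent. Once the costs in a family divide one another, one equation per type describes how tasks fit into slots. The number of processor groups that appear in an equation does not depend on $\rho$, so a plain graph search keeps the exponent linear in $\log\rho$. The running time still depends on $\rho$. It would be interesting to know whether the method of \cite{Jan} can remove this dependence for fork-join graphs.

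\end{document}
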